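\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{A\hspace{-3pt}}
\newtheorem{defn}{Definition}

\title{Convex Position as a Criterion for\\ Polynomial-Time Robust Clustering of Product Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Center-based clustering under Bregman divergences has a unified statistical theory, but that theory concerns global minimizers of non-convex objectives and does not say when the centers can be computed. We give a geometric criterion. Consider a mixture of $k$ product distributions on $p$ features, with weights at least $1/\mathrm{poly}(k)$, whose coordinate laws belong to a known family. If the family is in convex position, in a quantitative sense, then the centers can be located in polynomial time to squared distance $O(\log k)$, with no separation assumption. At the optimal order of separation, a Median-of-Means procedure estimates them consistently in the presence of adversarial outliers. Conversely, if one member of the family is a finite mixture of the others, statistical query algorithms have cost $p^{\Omega(\log k)}$. The two results match for every finite family, and for every one-parameter exponential family on a compact parameter interval. Among the latter, the Bernoulli family is the only hard one. The algorithm also covers every location family on a bounded range, with no moment condition, and semiparametric families specified only by a mean--variance relation. It needs neither replicated observations nor divisibility of the noise.
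\end{abstract}

\section{Introduction}
Bregman clustering replaces the squared Euclidean distance of $k$-means by a divergence $d_\phi$ matched to an exponential family \citep{banerjee}. \citet{paul} place it in one framework with power and harmonic $k$-means, robustify the framework by Median of Means (MoM), and prove error bounds whose form does not depend on the divergence. Their bounds apply to global minimizers, and they note that their gradient method may stop at a poor local solution. They leave both the optimization theory and the treatment of non-Gaussian exponential family mixtures to future work.

Together these two issues raise a basic question: \emph{for which noise models can the centers be found efficiently?} We study it for mixtures
\begin{equation}\label{model}
P=\sum_{j=1}^k w_jP_j,\qquad P_j=F_{j1}\otimes\cdots\otimes F_{jp},\qquad F_{ji}\in\F,
\end{equation}
where $\F$ is a known family of laws on a space $\X$. When $\F$ is an exponential family, this is the model behind clustering with a separable Bregman divergence. The natural scale of separation is $\log k$. Indeed, if the weights are equal and all pairwise Kullback--Leibler divergences are below $\frac14\log k$, then for large $k$ Fano's inequality shows that most labels are misassigned even when $P$ is known.

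We show that tractability at this scale is governed by whether members of $\F$ can be written as mixtures of one another. If every member is an exposed point of the convex hull of $\F$ with quadratic margin (Definition \ref{exposed}), one algorithm finds the centers in polynomial time. If some member is a finite mixture of the others, no statistical query algorithm does. This classifies all finite families and all one-parameter exponential families on compact parameter intervals. For example, coins with biases in $\{\frac14,\frac34\}$ are tractable, while coins with biases in $\{\frac14,\frac12,\frac34\}$ are not. Every such exponential family with at least three support points is tractable.

The main idea is to manufacture a second view of each observation. Two conditionally independent replicates would give a second-moment matrix of rank $k$, whose range reveals the components. Most families offer no evident way to produce such replicates. Convex position lets us produce two noisy copies whose dependence is \emph{positive semidefinite}. The resulting matrix can have exponential rank, but no component can be cancelled in it. After localization, its Frobenius norm is polynomial. Hence it has few large eigenvalues, and their eigenvectors suffice.

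Section \ref{setting} gives the criterion, examples and the method. Section \ref{theory} states the guarantees and the lower bound. Complete proofs are in the Appendix.

\subsection{Related theoretical analyses of clustering}
\citet{vellal} bound the risk of global minimizers for Bregman power $k$-means. \citet{dreveton} show that Bregman hard clustering attains the optimal misclassification exponent, given a good initialization and Chernoff separation $\omega(p\sqrt k)$. Spectral methods need no initialization but require separation polynomial in $k$, both for Gaussians \citep{vw} and for heavy-tailed products \citep{cr}. Sum-of-squares methods reach logarithmic separation in quasi-polynomial time \citep{hl,kss}.

For spherical Gaussians, distance $\sqrt{\log k}$ between means is the threshold for polynomial sample complexity \citep{rv}. \citet{ll} give a polynomial-time algorithm at distance $\log^{1/2+c}k$. They also treat translates of a Poincar\'e law at distance $\log^{1+c}k$, when all pairwise distances are polynomially related. \citet{dk} reach $\sqrt{\log k}$ for Gaussians whose pairwise distances are comparable. \citet{dodao} obtain polynomial-time density estimation for Gaussian location mixtures with unbounded means, and \citet{kklz} treat noise with slowly decaying Fourier transform.

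For general discrete product mixtures, the algorithms of \citet{fos}, \citet{cm} and \citet{gordon} are superpolynomial in $k$. The first two papers also give evidence of hardness based on hidden sets of relevant coordinates, and our lower bound adapts that mechanism. The family of two symmetric coins corresponds to noisy population recovery, solved in polynomial time by \citet{dst}. To our knowledge, no criterion separating the easy families from the hard ones was known.

We borrow several tools. Building a subspace one tensor factor at a time is due to \citet{ll} and was generalized by \citet{dk}; both rely on exact low rank. Filtering out distant components appears in \citet{lz}. Using a denoiser to renew a list of rough centers appears in \citet{gkl}. Exact replicates can be obtained for convolution-closed families by data thinning \citep{neufeld}. The new ingredients are the surrogate replicates \eqref{channel}, the bound \eqref{hs} that takes the place of low rank, and the resulting classification.

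\section{Problem Setting and Proposed Method}\label{setting}
We write $\mu f=\int f\,d\mu$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathbb S_m$ is the probability simplex in $\R^m$.

\begin{defn}\label{exposed}
The family $\F$ is \emph{$(m,H)$-exposed} if there is a measurable $g:\X\to\mathbb S_m$ with the following property. For every $a\in T:=\{Fg:F\in\F\}$ there is a measurable $h_a:\X\to[-H,H]$ such that
\begin{equation}\label{expo}
\|Fg-a\|^2\le Fh_a\le H\|Fg-a\|\qquad\text{for all }F\in\F .
\end{equation}
\end{defn}

The \emph{center} of component $j$ is $\bth_j=(F_{j1}g,\dots,F_{jp}g)\in T^p\subset\R^{mp}$. Condition \eqref{expo} says that a linear functional of $F$ vanishes at $a$ and grows at least quadratically away from it.

\paragraph{Examples:} In (b)--(d) below, $\|Fg-F'g\|$ is comparable to the difference of the parameters. Distances between centers are therefore the usual ones, up to constants.

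\begin{lem}\label{examples}
Each of the following families is $(m,H)$-exposed for some $m$ and $H$.
\begin{itemize}
\item[(a)] A finite family in which no member is a mixture of the others. Here $F\mapsto Fg$ is injective.
\item[(b)] An exponential family $F_\eta(dx)=e^{\eta x-\kappa(\eta)}\nu(dx)$ on $\R$, where $\nu$ has at least three support points and $\eta$ ranges over a compact interval in the interior of the natural parameter space.
\item[(c)] The translates by $\mu\in[-M,M]$ of any fixed law on $\R$, such as the Cauchy law.
\item[(d)] All laws on $[-M,M]$ whose mean $\mu$ lies in a compact interval and whose second moment is $\psi(\mu)$, where $\psi$ is $C^2$ with $\psi''>0$ on that interval.
\end{itemize}
\end{lem}

Example (d) includes arbitrary bounded laws of known variance, whose shapes may vary across clusters and features. There $Fh_a$ is a multiple of the Bregman divergence $d_\psi$. For Bernoulli data $\psi(\mu)=\mu$, and this divergence vanishes.

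\paragraph{Surrogate replicates} Fix a small $\epsilon=\epsilon(m,H)$. For $t\in\mathbb S_m$ and $\ba\in T^s$, let
\[
\pi_t=(1-\epsilon)\one/m+\epsilon t,\qquad Q_{\ba}=\pi_{a_1}\otimes\cdots\otimes\pi_{a_s},\qquad J=I-\one\one^\top/m .
\]
Given a reference $a\in T$ and an observed coordinate $x$, draw a pair in $[m]^2$ from the matrix of probabilities
\begin{equation}\label{channel}
\pi_a\pi_a^\top+\epsilon\,(g(x)-a)\pi_a^\top+\epsilon\,\pi_a(g(x)-a)^\top+\epsilon^2h_a(x)J .
\end{equation}
Doing so independently for the first $s$ coordinates of $X\sim P$, with references $a_1,\dots,a_s$, gives strings $Y,Y'\in[m]^s$. Whatever $\ba$ is, each string has law $Q=\sum_jw_jQ_{\bth_j}$. Here and below, centers and references are truncated to the coordinates under consideration.

\paragraph{Median of Means} The method accesses $P$ only through \emph{queries}. A query asks for $\E u(X,U)$ to within a tolerance $\tau$, where $X\sim P$, $U$ is independent and uniform on $[0,1]^p$, and $\E u^2\le1$. The variable $U$ supplies the randomness in \eqref{channel}.

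We attach one such $U$ to each observation and split the $n=Lb$ observations into $L$ blocks of size $b$. A query is answered by the median of the block means, clipped to $[-1,1]$ and rounded to a multiple of $b^{-1/2}$.

The \emph{cost} of a query procedure is the largest of its running time, its number of queries, and $1/\tau$. We work in real arithmetic, with eigendecomposition and convex quadratic minimization as polynomial-time primitives. We assume that $g$ and $h_a$ can be evaluated and that a $p^{-1/2}$-net of $T$ of polynomial size is available. In the examples, this net is a grid or the family itself.

\begin{algorithm}
\caption{MoM Clustering via Surrogate Replicates}\label{algo}
\begin{algorithmic}
\State {\bf Input:} the data, $k$, $L$, a lower bound $\alpha$ on the weights, a failure probability $\delta$.
\State {\bf Output:} a set $\A$ of at most $k$ centers.
\State Initialization: $\A$ contains only the empty string.
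\For{$s=1,\dots,p$}
\State {\bf Step 1:} Append a fixed element of $T$ to each member of $\A$.
\State {\bf Step 2:} For each $\ba\in\A$, build features $\Phi_{\ba}$ on $[m]^s$ from $(Y,Y')$ (Lemma \ref{features}).
\State {\bf Step 3:} Estimate $Q$ by least squares on these features (Lemma \ref{fit}).
\State {\bf Step 4:} Replace $\A$ by centers read off the fitted conditional laws (Lemma \ref{recenter}).
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{theory}
We make three assumptions.

\begin{ass}\label{a1}
$P$ has the form \eqref{model}, with $w_j\ge\alpha>0$ for all $j$. In particular $k\le1/\alpha$.
\end{ass}
\begin{ass}\label{a2}
$\F$ is $(m,H)$-exposed.
\end{ass}
\begin{ass}\label{a3}
The data are obtained from $n$ i.i.d.\ draws from $P$ by replacing those indexed by a set $\cO$ with arbitrary values, and $L\ge4|\cO|$.
\end{ass}

Both $\cO$ and the new values may depend on the whole sample, but not on the random bits of the algorithm. Unless stated otherwise, $C$ denotes a sufficiently large constant depending only on $m$ and $H$. We abbreviate $Z=(p/\alpha)\log(8/\delta)$.

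\subsection{Bounds on the Surrogate Replicates}
The next lemma is the only place where \eqref{expo} is used.

\begin{lem}\label{replicates}
Under A\ref{a2}, there is $\epsilon=\epsilon(m,H)\in(0,\frac12]$ for which \eqref{channel} is a probability distribution and the following holds. Let $X$ follow a product of $s$ members of $\F$ with center $\bth$. Let $\Gamma$ be the law of $(Y,Y')$ generated with reference $\ba\in T^s$, viewed as a matrix.
\begin{itemize}
\item[(i)] Both marginals of $\Gamma$ equal $Q_{\bth}$, and $\Gamma\succeq Q_{\bth}Q_{\bth}^\top$.
\item[(ii)] For every $\ba'\in T^s$, $K\ge1$ and $E\subseteq\{Q_{\ba'}\le KQ_{\ba}\}$,
\begin{equation}\label{hs}
\sum_{y,y'\in E}\frac{\Gamma(y,y')^2}{Q_{\ba}(y)Q_{\ba}(y')}\le K^3e^{\|\bth-\ba'\|^2}.
\end{equation}
\item[(iii)] $\|Q_{\bth}/Q_{\ba}\|_{L^4(Q_{\ba})}^4\le e^{\|\bth-\ba\|^2}$.
\end{itemize}
\end{lem}

The right side of \eqref{hs} does not involve $\|\bth-\ba\|$. A component far from the current reference is thus harmless, provided it is near some other reference. The reason is that the dependence between $Y$ and $Y'$ costs a factor $\exp(C\epsilon^4\|\bth-\ba\|^2)$, while localization gains a factor $\exp(-c\epsilon^2\|\bth-\ba\|^2)$.

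\begin{lem}\label{features}
Assume A\ref{a1}--A\ref{a2}. Let $\A\subset T^s$ have at most $k$ members, and suppose every center is within squared distance $\rho$ of $\A$. Let $\ba\in\A$ and $\xi\in(0,1)$. At cost $\mathrm{poly}(p,1/\alpha,e^\rho,1/\xi)$ one can compute a vector $\Phi_{\ba}$ of functions, orthonormal in $L^2(Q_{\ba})$, whose span is within distance $\xi$ of $Q_{\bth_j}/Q_{\ba}$ for every $j$ with $\|\bth_j-\ba\|^2\le\rho$. It has the form $\Phi_{\ba}(y)=W_s(y_s)\cdots W_1(y_1)$ for explicit matrices $W_i(\cdot)$.
\end{lem}

\subsection{Inference without Separation}
The features for different references are combined by least-squares fitting of a density ratio, as in \citet{kanamori}.

\begin{lem}\label{fit}
Let $\nu=\sum_jw_j\nu_j$ be a law on $[m]^s$ that can be queried, and let $\zeta\le\frac12$ and $V\ge1$. Suppose we are given at most $k$ positive product laws $R_{\ba}$, and for each a vector $\Phi_{\ba}$ of at most $V$ efficiently evaluable functions with $R_{\ba}\|\Phi_{\ba}\|^2\le V$. Suppose that for every $j$ there are $\ba$ and $c$ with
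\[
\|\nu_j/R_{\ba}\|_{L^4(R_{\ba})}\le V,\qquad\|c\|\le V,\qquad\|\nu_j/R_{\ba}-c^\top\Phi_{\ba}\|_{L^2(R_{\ba})}\le\frac{\zeta}{4\sqrt k}.
\]
Then at cost $\mathrm{poly}(Z,V,1/\zeta)$, with probability at least $1-\delta/(8p)$, one finds $\widehat\nu\ge0$ with $\|\widehat\nu-\nu\|_1\le\zeta$. The function $\widehat\nu$ can be evaluated, and its normalization sampled, at such a cost.
\end{lem}

A density estimate in turn locates the centers. The radius obtained does not depend on the radius $\rho$ we started from, so errors do not accumulate across iterations.

\begin{lem}\label{recenter}
Assume A\ref{a1}--A\ref{a2}. There is $R$ with $R^2\le C\log(2/\alpha)$ such that the following holds. Given an estimate $\widehat Q$ of $Q$ as in Lemma \ref{fit}, with $\zeta=\alpha\epsilon/(72m^2p^{3/2})$, one can compute at most $k$ points of $T^s$ that are within Hausdorff distance $R$ of $\{\bth_1,\dots,\bth_k\}$ with probability at least $1-\delta/(8p)$. This takes $\mathrm{poly}(Z)$ operations, evaluations and draws.
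\end{lem}

The queries are chosen adaptively, so we need MoM to be accurate for all of them at once.

\begin{lem}\label{mom}
Under A\ref{a3}, if a procedure makes at most $N$ queries, then with probability at least $1-(5n)^Ne^{-L/16}$ all MoM answers are within $5\sqrt{L/n}$ of the truth.
\end{lem}

We can now state the first main result.

\begin{thm}\label{main}
Assume A\ref{a1}--A\ref{a3}, $L\ge Z^C\log n$ and $n/L\ge Z^C$. Algorithm \ref{algo} runs in time polynomial in $n$ and $Z$. With probability at least $1-\delta$, it returns a set $\A$ of at most $k$ points satisfying
\[
\max_j\min_{\ba\in\A}\|\bth_j-\ba\|^2\le C\log\frac2\alpha,\qquad
\max_{\ba\in\A}\min_j\|\bth_j-\ba\|^2\le C\log\frac2\alpha .
\]
\end{thm}

\paragraph{Proof sketch} Appending a coordinate increases the squared radius from $R^2$ to at most $\rho=R^2+2$. Since $e^\rho$ is polynomial in $1/\alpha$, Lemmas \ref{features} and \ref{fit} estimate $Q$ at polynomial cost. Lemma \ref{recenter} then restores the radius $R$.

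\medskip
Thus $Z^{O(1)}$ observations suffice, and a $Z^{-O(1)}$ fraction of them may be corrupted. The radius is free of $p$, although the centers may be of order $\sqrt p$ apart. On finite alphabets the entire mixture can be learned.

\begin{thm}\label{density}
Assume A\ref{a1}--A\ref{a3} with $\X=[m]$ and $g(x)=e_x$, and suppose all members of $\F$ give mass at least $\beta>0$ to each symbol. Let $\zeta\le\frac12$ and $C=C(m,H,\beta)$. If $L\ge(Z/\zeta)^C\log n$ and $n/L\ge(Z/\zeta)^C$, then in time polynomial in $n$ and $Z/\zeta$ one can compute an efficiently evaluable $\widehat P$ such that $\|\widehat P-P\|_1\le\zeta$ with probability at least $1-\delta$.
\end{thm}

\subsection{Inference at Logarithmic Separation}
At squared separation $C\log k$, a small fraction of labels is wrong however large $n$ is, so cluster means are biased. We remove the bias by splitting the features into three groups and using a three-view identity of the kind in \citet{ahk}.

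\begin{thm}\label{separated}
In the setting of Theorem \ref{main}, suppose $\|\bth_j-\bth_l\|^2\ge C\log(2/\alpha)$ for all $j\ne l$. Let $u:\X\to\R$ be evaluable, with $Fu^2\le1$ for all $F\in\F$. In time polynomial in $n$ and $Z$ one can compute estimates which, with probability at least $1-\delta$ and up to relabeling, satisfy
\[
|\widehat w_j-w_j|+|\widehat u_{ji}-F_{ji}u|\le C\alpha^{-5}\sqrt{L/n}\qquad\text{for all }j\le k,\ i\le p .
\]
Any fixed number of functions $u$ can be treated with the same labeling.
\end{thm}

For an exponential family, write $\bmu_j$ for the mean of $P_j$. Let $d_\phi$ be the associated Bregman divergence, so that $d_\phi(\bmu_j,\bmu_l)=\mathrm{KL}(P_j\|P_l)$.

\begin{cor}\label{bregman}
Let $\F$ be as in Lemma \ref{examples}(b), and let $C$ depend on $\F$. In the setting of Theorem \ref{main}, suppose $d_\phi(\bmu_j,\bmu_l)\ge C\log(2/\alpha)$ for all $j\neq l$. Then a polynomial-time estimator satisfies, with probability at least $1-\delta$,
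\[
\max_jd_\phi(\bmu_j,\widehat\bmu_j)\le C\alpha^{-10}\,pL/n .
\]
On this event, the plug-in classifier is within $C\alpha^{-6}\sqrt{pL/n}$ of the Bayes error.
\end{cor}

\paragraph{Remark} For a fixed mixture, these estimates are consistent with a suitable $L$ whenever $|\cO|=o(n)$, which is the regime of \citet{paul}. Their target is different: they bound the excess risk of a global minimizer for an arbitrary bounded law, whereas we estimate the parameters of \eqref{model}.

\subsection{Lower Bound and Classification}
In this subsection, a statistical query (SQ) algorithm may ask for $Pu$ to within $\tau$ for any $u:\X^p\to[-1,1]$, and must succeed for all valid answers \citep{kearns}. For bounded $u$, our procedures are SQ algorithms, since each query can be averaged over $U$. To compare products without reference to $g$, let $d_{\mathsf H}^2(P_j,P_l)=\sum_i\mathsf H^2(F_{ji},F_{li})$, where $\mathsf H^2(F,F')=1-\int\sqrt{dF\,dF'}$.

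\begin{thm}\label{lower}
Suppose some member of $\F$ is a finite mixture of other members. For every $A\ge1$ there are $c,C>0$, depending on $A$ and $\F$, such that the following holds for all $p\ge k\ge C$. There is a class of mixtures \eqref{model} with weights at least $1/(2k)$ and pairwise $d_{\mathsf H}^2\ge A\log k$, on which each of these tasks requires $p^{c\log k}$ queries or tolerance below $p^{-c\log k}$, for success probability $2/3$:
\begin{itemize}
\item[(i)] finding a product law with $d_{\mathsf H}^2\le A\log k$ from some component;
\item[(ii)] estimating $P$ to $L^1$ error $k^{-C}$.
\end{itemize}
\end{thm}

Call $\F$ \emph{tractable} if, for some $A$, an SQ algorithm of cost $\mathrm{poly}(p,1/\alpha)$ recovers all components to $d_{\mathsf H}$-accuracy $1$, with probability $2/3$, whenever their pairwise $d_{\mathsf H}^2$ is at least $A\log(2/\alpha)$.

\begin{cor}[Classification]\label{dichotomy}\leavevmode
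\begin{itemize}
\item[(a)] A finite family is tractable if and only if no member is a mixture of the others.
\item[(b)] A non-degenerate one-parameter natural exponential family, restricted to a compact interval of positive length in the interior of its parameter space, is tractable if and only if it has at least three support points.
\item[(c)] For a finite family of positive laws on a finite alphabet, the condition in (a) is also necessary and sufficient for SQ density estimation to $L^1$ error $\zeta$ at cost $\mathrm{poly}(p,1/\alpha,1/\zeta)$, without separation.
\end{itemize}
\end{cor}

\section{Discussion}
For product mixtures from one-parameter exponential families, the uniformity across divergences that \citet{paul} found statistically also holds computationally, with the single exception of binary data. The property responsible is convex position, which applies well beyond exponential families.

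The results have limits. The degree of the polynomial depends on the family, including its parameter range, and is large. We do not propose the algorithm for practical use and report no experiments. The tolerated fraction of outliers is inverse polynomial, features must be independent within clusters, and the lower bound is for SQ algorithms only. Finally, an infinite family can be in convex position without having quadratic margin. Neither theorem covers that case, and we leave it open.

\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{examples}}
\begin{proof}
(a) For each pair of members choose a set on which they differ. Let $g$ be the indicator vector of the partition these sets generate. Then $F\mapsto Fg$ is injective. Each $F$ is strictly separated from the convex hull of the others by a linear functional on the span of $\F$. This span is finite-dimensional and bounded measurable functions separate measures, so the functional is integration against some bounded $h$. Shift and scale $h$ so that $Fh=0$ and $F'h\ge2$ for $F'\ne F$. Since $\mathbb S_m$ has squared diameter $2$, \eqref{expo} holds for large $H$.

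(b) Choose compact intervals $I_1<I_2<I_3$ of positive $\nu$-measure, separated by gaps of length at least $\gamma>0$. Take $x_0$ in a gap and let $g(x)=(\one\{x\le x_0\},\one\{x>x_0\})$. The derivative of $F_\eta(X>x_0)$ is $\mathrm{Cov}_\eta(X,\one\{X>x_0\})$, which is positive and continuous. Hence $\|F_\eta g-F_{\eta_0}g\|\asymp|\eta-\eta_0|$.

Fix $\eta_0$. Let $\nu_r$ be $F_{\eta_0}$ conditioned on $I_r$, with mean $\bar x_r$, and write $\bar x_2=\lambda\bar x_1+(1-\lambda)\bar x_3$. Put
\[
h=\frac{\lambda\one_{I_1}}{F_{\eta_0}(I_1)}-\frac{\one_{I_2}}{F_{\eta_0}(I_2)}+\frac{(1-\lambda)\one_{I_3}}{F_{\eta_0}(I_3)} .
\]
This function is bounded uniformly in $\eta_0$. With $v=\eta-\eta_0$,
\[
F_\eta h=e^{\kappa(\eta_0)-\kappa(\eta)}\int e^{vx}\,d\big(\lambda\nu_1+(1-\lambda)\nu_3-\nu_2\big).
\]
The integral vanishes at $v=0$ and is Lipschitz in $v$. Let $\ell$ be the chord of $x\mapsto e^{vx}$ between $\bar x_1$ and $\bar x_3$. By Jensen's inequality for $\nu_1$ and $\nu_3$, the integral is at least $\int(\ell(x)-e^{vx})\,d\nu_2$. For $x\in I_2$ the integrand equals $\frac12v^2e^{v\tilde x}(x-\bar x_1)(\bar x_3-x)$ for some $\tilde x\in[\bar x_1,\bar x_3]$, which is at least $cv^2\gamma^2$. Thus $v^2\lesssim F_\eta h\lesssim|v|$ uniformly, and a multiple of $h$ satisfies \eqref{expo}.

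(c) Choose $0<\omega\le\pi/(2M)$ at which the characteristic function of the noise takes a value $z\ne0$. For $r=1,2,3$ and a reference location $\mu_0$, set
\[
g_r(x)=\tfrac13\big(1+\cos(\omega x-2\pi r/3)\big),\qquad h(x)=1-\mathrm{Re}\big(e^{\mathrm i\omega(x-\mu_0)}/z\big).
\]
Then $F_\mu h=1-\cos\omega(\mu-\mu_0)\asymp(\mu-\mu_0)^2$, and $\|F_\mu g-F_{\mu_0}g\|^2=\frac13|z|^2F_\mu h$. This gives \eqref{expo}.

(d) Take $g(x)=(M-x,M+x)/(2M)$. Let $h$ be a large multiple of $x^2-\psi(\mu_0)-\psi'(\mu_0)(x-\mu_0)$, whose expectation is $d_\psi(\mu,\mu_0)\asymp(\mu-\mu_0)^2$.
\end{proof}

\subsection{Proof of Lemma \ref{replicates}}
\begin{proof}
In this proof $C$ does not depend on $\epsilon$. All entries of every $\pi_t$ lie in $[1/(2m),1]$. The entries of \eqref{channel} sum to one and are at least $(2m)^{-2}-2\epsilon-\epsilon^2H$, which is positive for small $\epsilon$.

Consider one coordinate, with law $F$ and references $a,a'$. Put $t=Fg$, $v=t-a$ and $v'=t-a'$. Since $\pi_t=\pi_a+\epsilon v$, the expectation of \eqref{channel} is
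\[
G=\pi_t\pi_t^\top+\Sigma,\qquad\Sigma=\epsilon^2\big((Fh_a)J-vv^\top\big).
\]
As $v\perp\one$, we have $vv^\top\preceq\|v\|^2J$. Hence \eqref{expo} gives
\begin{equation}\label{sigma}
\Sigma\succeq0,\qquad\Sigma\one=0,\qquad\|\Sigma\|\le\epsilon^2H\|v\| .
\end{equation}
The matrix $\Gamma$ is the Kronecker product of the matrices $G$ over the coordinates. Expanding it gives $Q_{\bth}Q_{\bth}^\top$ plus positive semidefinite terms with zero row sums. This proves (i).

For (ii), note that $Q_{\ba}^{-1}\le K^{3/2}Q_{\ba}^{1/2}Q_{\ba'}^{-3/2}$ on $E$. Apply this at $y$ and at $y'$, and then extend the sum to all pairs. The left side of \eqref{hs} is at most $K^3$ times the product over coordinates of
\[
S=\sum_{y,y'\in[m]}G(y,y')^2\,\omega(y)\omega(y'),\qquad\omega=\pi_a^{1/2}\pi_{a'}^{-3/2}.
\]
It suffices to show that $S\le1+\|v'\|^2$. Define, entrywise, $x=-\epsilon v/\pi_t$, $x'=-\epsilon v'/\pi_t$ and
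\[
z=\pi_t\,\omega=(1+x)^{1/2}(1+x')^{-3/2}.
\]
Expanding the square and using $\Sigma\one=0$,
\begin{equation}\label{three}
S=(\pi_t^\top z)^2+2(z-\one)^\top\Sigma(z-\one)+\sum_{y,y'}\Sigma(y,y')^2\omega(y)\omega(y').
\end{equation}
The entries of $x$ and $x'$ are at most $2m\epsilon$ in size. The quadratic Taylor term of $z$ is $-\frac18x^2-\frac34xx'+\frac{15}8x'^2$, and $\frac34|xx'|\le\frac1{32}x^2+\frac92x'^2$. So for small $\epsilon$, entrywise,
\[
0<z\le1+\tfrac12x-\tfrac32x'-\tfrac1{16}x^2+7x'^2 .
\]
Both $x$ and $x'$ have mean zero under $\pi_t$, and therefore
\[
0<\pi_t^\top z\le1-\tfrac1{16}\epsilon^2\|v\|^2+14m\epsilon^2\|v'\|^2 .
\]
Also $\|z-\one\|\le C\epsilon(\|v\|+\|v'\|)$, $\omega\le(2m)^{3/2}$, and $\|v\|,\|v'\|\le\sqrt2$. By \eqref{sigma}, the last two terms of \eqref{three} are at most $C\epsilon^4(\|v\|^2+\|v'\|^2)$. Altogether
\[
S\le1-\big(\tfrac18\epsilon^2-C\epsilon^4\big)\|v\|^2+C\epsilon^2\|v'\|^2\le1+\|v'\|^2
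\]
once $\epsilon$ is small enough.

For (iii), write $\pi_t/\pi_a=1+\chi$. Then $\chi$ has mean zero under $\pi_a$, and $|\chi|\le2m\epsilon\le1$. The fourth moment of $1+\chi$ is at most $1+11\pi_a\chi^2\le1+22m\epsilon^2\|v\|^2\le e^{\|v\|^2}$. Multiply over coordinates.
\end{proof}

\subsection{Proof of Lemma \ref{features}}
\begin{proof}
Put
\[
\Lambda=e^\rho,\qquad\gamma=\frac{\xi}{2p\Lambda},\qquad K=\frac{(k+1)\Lambda}{\gamma^4},\qquad\eta=\frac{\alpha\gamma^2}2 .
\]
\emph{Construction.} Start from $\Phi_0=1$. At step $r=1,\dots,s$, restrict everything to the first $r$ coordinates and form
\[
\Psi_r(y)=\Phi_{r-1}(y_1,\dots,y_{r-1})\otimes\frac{e_{y_r}}{\sqrt{\pi_{a_r}(y_r)}} .
\]
Its $d_r$ entries are orthonormal in $L^2(Q_{\ba})$. Define
\[
E=\Big\{y:\sum_{\ba'\in\A}Q_{\ba'}(y)\le KQ_{\ba}(y),\ \ \|\Psi_r(y)\|^2\le Kd_r\Big\},\qquad
M=\E\big[\one_E(Y)\one_E(Y')\Psi_r(Y)\Psi_r(Y')^\top\big].
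\]
Query the entries of $M$ to obtain a symmetric $\widehat M$ with $\|\widehat M-M\|_F\le\eta$. The integrands are bounded by $Kd_r$, so this takes $d_r^2$ queries of tolerance $\eta/(Kd_r^2)$. Let the columns of $O$ be orthonormal eigenvectors of $\widehat M$ for its eigenvalues above $\eta$. Set $\Phi_r=O^\top\Psi_r$, and finally $\Phi_{\ba}=\Phi_s$. This has the stated product form.

\emph{Dimension.} Let $\Gamma_j$ be the law of $(Y,Y')$ under component $j$. The entries of $M$ are the coefficients of $\one_{E\times E}\sum_jw_j\Gamma_j/(Q_{\ba}\otimes Q_{\ba})$ against an orthonormal system in $L^2(Q_{\ba}\otimes Q_{\ba})$. For each $j$, apply \eqref{hs} with a reference $\ba'\in\A$ satisfying $\|\bth_j-\ba'\|^2\le\rho$. Bessel's inequality and the triangle inequality give $\|M\|_F^2\le K^3\Lambda$. So $O$ has at most $\|\widehat M\|_F^2/\eta^2\le4K^3\Lambda/\eta^2$ columns. This bound does not depend on $d_r$, which proves the claim about the cost.

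\emph{Accuracy.} Fix $j$ with $\|\bth_j-\ba\|^2\le\rho$. Let $\varphi_i=\pi_{\theta_{ji}}/\pi_{a_i}$ and $f_r=\varphi_1\otimes\cdots\otimes\varphi_r$. Put $c=Q_{\ba}(f_r\Psi_r)$ and $\tilde c=Q_{\ba}(f_r\one_E\Psi_r)$. Markov's inequality gives $Q_{\ba}(E^c)\le(k+1)/K$. By the inequalities of Bessel and H\"older and Lemma \ref{replicates}(iii),
\[
\|c-\tilde c\|\le\|f_r\|_{L^4}\,Q_{\ba}(E^c)^{1/4}\le\gamma .
\]
Lemma \ref{replicates}(i), applied to every component, gives $M\succeq\alpha\tilde c\tilde c^\top$. A unit vector $e$ orthogonal to the columns of $O$ has $e^\top Me\le2\eta$, and hence $|e^\top\tilde c|\le\gamma$. Therefore $\|(I-OO^\top)c\|\le2\gamma$.

Let $\delta_r$ be the distance from $f_r$ to the span of $\Phi_r$, so that $\delta_0=0$. The distance from $f_r$ to the span of $\Psi_r$ is $\delta_{r-1}\|\varphi_r\|_{L^2}$. Thus $\delta_r\le\delta_{r-1}\|\varphi_r\|_{L^2}+2\gamma$. Each $\|\varphi_r\|_{L^2}$ is at least $1$ and their product is at most $\Lambda$, so $\delta_s\le2p\gamma\Lambda=\xi$.
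\end{proof}

\subsection{Proof of Lemma \ref{fit}}
\begin{proof}
Let $\bar R$ be the average of the laws $R_{\ba}$. Choose $K$ with $V(V/K)^{1/4}=\zeta/(4\sqrt k)$ and let $E_{\ba}=\{\|\Phi_{\ba}\|^2\le K\}$. Let $\Xi$ be the concatenation of the vectors $\Phi_{\ba}\one_{E_{\ba}}R_{\ba}/\bar R$. Then $\|\Xi\|\le k\sqrt K$.

For each $j$, with its $\ba$ and $c$, the inequalities of H\"older and Markov give
\[
\|\nu_j/R_{\ba}-c^\top\Phi_{\ba}\one_{E_{\ba}}\|_{L^2(R_{\ba})}\le\frac\zeta{4\sqrt k}+V R_{\ba}(E_{\ba}^c)^{1/4}\le\frac\zeta{2\sqrt k}.
\]
For any $f$ we have $\|fR_{\ba}/\bar R\|_{L^2(\bar R)}\le\sqrt k\|f\|_{L^2(R_{\ba})}$. Averaging over $j$ with weights $w_j$, we find $c^*$ with $\|c^*\|\le V$ and $\|\nu/\bar R-c^{*\top}\Xi\|_{L^2(\bar R)}\le\zeta/2$.

Up to an additive constant, the squared error at $c$ is $c^\top(\bar R\,\Xi\Xi^\top)c-2c^\top(\nu\Xi)$. Estimate the matrix by simulating from $\bar R$, and the vector by queries. Since $\Xi$ is polynomially bounded, Hoeffding's inequality shows that polynomial cost gives uniform error at most $\zeta^2/4$ on $\{\|c\|\le V\}$, with the stated probability. The estimated objective is convex. Its minimizer $\widehat c$ on that ball has squared error at most $\zeta^2/4+\zeta^2/2$.

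Set $\widehat\nu=\bar R\cdot(\widehat c^\top\Xi)_+$. Then $\|\widehat\nu-\nu\|_1\le\zeta$. Its mass is at least $\frac12$ and $\widehat\nu/\bar R\le Vk\sqrt K$, so rejection sampling from $\bar R$ is efficient.
\end{proof}

\subsection{Proof of Lemma \ref{recenter}}
\begin{proof}
\emph{Exact conditional laws.} Let $\Pr(l\mid\cdot)$ denote the posterior probability of component $l$ under $Q$. The law of $Y_i$ given the remaining coordinates $y_{-i}$ is $\pi_{r_i(y)}$, where $r_i(y)=\sum_l\Pr(l\mid y_{-i})\theta_{li}$. By Bayes' rule, $\Pr(l\mid y_{-i})\le2m\Pr(l\mid y)$. With $D_{jl}=\|\bth_j-\bth_l\|$, Jensen's inequality gives
\[
\|r(y)-\bth_j\|^2\le2m\sum_l\Pr(l\mid y)D_{jl}^2 .
\]
We have $\Pr(l\mid y)\le\big(w_lQ_{\bth_l}(y)/(w_jQ_{\bth_j}(y))\big)^{1/2}$, and $\sum_y\sqrt{\pi_t(y)\pi_{t'}(y)}\le1-\epsilon^2\|t-t'\|^2/8$. Hence
\[
\E_{Y\sim Q_{\bth_j}}\Pr(l\mid Y)\le\alpha^{-1/2}e^{-\epsilon^2D_{jl}^2/8}.
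\]
Choose $D^2=C\log(2/\alpha)$ so that $\alpha^{-3/2}\sup_{x\ge D}x^2e^{-\epsilon^2x^2/8}\le\alpha/16$. Markov's inequality, applied to the terms with $D_{jl}>D$, shows that
\[
G_j=\{y:\|r(y)-\bth_j\|^2\le2m(D^2+1)\}\quad\text{satisfies}\quad Q_{\bth_j}(G_j)\ge1-\alpha/16 .
\]

\emph{Estimated conditional laws.} Define $\widehat r_i(y)=\epsilon^{-1}\big(\widehat Q(\cdot\mid y_{-i})-(1-\epsilon)\one/m\big)$, with an arbitrary value if the conditional law is undefined. Let $\ba(y)$ be obtained by rounding each $\widehat r_i(y)$ to the nearest point of the net of $T$.

Put $\gamma=\epsilon/(4\sqrt p)$. The set where $|\widehat Q-Q|>\gamma Q$ has $Q$-mass at most $\zeta/\gamma$. Let $B$ be its Hamming neighborhood of radius one. Neighboring strings have $Q$-masses within a factor $2m$, so $Q(B)\le2m^2p\zeta/\gamma$. By the choice of $\zeta$, we get $Q(B)+\zeta\le\alpha/8$.

Outside $B$, every conditional probability has relative error at most $4\gamma$, so $\|\widehat r(y)-r(y)\|\le1$. For $y\in G_j\setminus B$ it follows that
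\[
\|\ba(y)-\bth_j\|\le2\|\widehat r(y)-\bth_j\|+1\le R_0:=2\sqrt{2m(D^2+1)}+3 .
\]

\emph{Pruning.} Draw $y$ from the normalization of $\widehat Q$, which is within total variation $\zeta$ of $Q$. For each $j$, the point $\ba(y)$ is within $R_0$ of $\bth_j$ with probability at least $3\alpha/4$. It is farther than $R_0$ from all centers with probability at most $\alpha/4$. Take $n_0=\lceil8\alpha^{-2}\log(16kp/\delta)\rceil$ draws. By Hoeffding's inequality, with the required probability, each center has at least $\alpha n_0/2$ of the points within $R_0$, and fewer than $\alpha n_0/2$ points are far from all centers.

Keep the points that have at least $\alpha n_0/2$ points within distance $2R_0$. Every kept point is within $3R_0$ of a center, and every center is within $R_0$ of a kept point. Return a maximal subset of kept points with pairwise distances above $6R_0$. It has at most $k$ members and is within Hausdorff distance $R=7R_0$ of the centers.
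\end{proof}

\subsection{Proof of Lemma \ref{mom}}
\begin{proof}
Fix a query and consider the uncorrupted sample. By Chebyshev's inequality, a block mean errs by more than $4/\sqrt b$ with probability at most $1/16$. By Hoeffding's inequality, fewer than $L/4$ blocks do so, except with probability $e^{-L/16}$. The outliers affect at most $L/4$ further blocks. On this event the median errs by at most $4/\sqrt b$, and the answer by at most $5/\sqrt b$, for every choice of outliers.

Adaptivity is handled by counting transcripts, as in \citet{dwork}. Condition on the internal random bits of the procedure. Each answer takes at most $5n$ values, so at most $(5n)^N$ queries can ever be asked. A union bound over them completes the proof.
\end{proof}

\section{Proofs from Section \ref{theory}}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
First suppose that all queries are answered within tolerance. We show by induction that after iteration $s$, the set $\A$ has at most $k$ members and is within Hausdorff distance $R$ of the truncated centers. This is trivial for $s=0$.

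After Step 1, Lemma \ref{features} applies with $\rho=R^2+2$, and $e^\rho\le(2/\alpha)^C$. Take $\zeta$ from Lemma \ref{recenter} and $\xi=\zeta/(4\sqrt k)$. The hypotheses of Lemma \ref{fit} then hold for $\nu=Q$ and $R_{\ba}=Q_{\ba}$, with $V=\mathrm{poly}(Z)$. Indeed, Lemma \ref{replicates}(iii) bounds the $L^4$ norms, and orthonormality then bounds the coefficients. Lemma \ref{recenter} completes the induction step.

The total cost is at most some $N=\mathrm{poly}(Z)$, and the random steps fail with probability at most $\delta/4$. We stop the algorithm if it exceeds this budget. For a suitable $N$, rejection sampling causes this with probability at most $\delta/8$. The assumptions on $L$ and $n/L$ give $5\sqrt{L/n}\le1/N$ and $(5n)^Ne^{-L/16}\le\delta/2$. Lemma \ref{mom} therefore supplies all the answers.
\end{proof}

\subsection{Proof of Theorem \ref{density}}
\begin{proof}
Here $F_{ji}=\theta_{ji}$. Let $\A$ be the output of Algorithm \ref{algo} and put $\rho=R^2$. For $\ba\in\A$, let $R_{\ba}=a_1\otimes\cdots\otimes a_p$. We transfer the features for $Y$ to features for $X$.

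Define a linear map $\mathcal T_i:L^2(\pi_{a_i})\to L^2(a_i)$ that fixes constants and sends a mean-zero $f$ to $f\pi_{a_i}/(\epsilon a_i)$. It preserves mean zero, has norm at most $B=1/(\epsilon\sqrt\beta)$, and sends $\pi_t/\pi_{a_i}$ to $t/a_i$. Let $\mathcal T$ apply $\bigotimes_i\mathcal T_i$ to the terms of order at most $d$ in the Hoeffding decomposition and discard the rest. Distinct terms remain orthogonal, so $\|\mathcal T\|\le B^d$.

Suppose $\|\bth_j-\ba\|^2\le\rho$. Put $\chi_i=\|\theta_{ji}/a_i-1\|^2_{L^2(a_i)}$, so that $\sum_i\chi_i\le\rho/\beta$. Then
\[
\Big\|\frac{P_j}{R_{\ba}}-\mathcal T\frac{Q_{\bth_j}}{Q_{\ba}}\Big\|_{L^2(R_{\ba})}^2=\sum_{|S|>d}\prod_{i\in S}\chi_i\le4^{-d}\prod_i(1+4\chi_i)\le4^{-d}e^{4\rho/\beta}.
\]
Also $\|P_j/R_{\ba}\|_{L^4(R_{\ba})}^4\le\prod_i(1+11\beta^{-2}\chi_i)\le e^{11\rho/\beta^3}$.

Choose $d=O(\log(Z/\zeta))$ so that the truncation error is at most $\zeta/(8\sqrt k)$. Apply Lemma \ref{features} with $\xi=\zeta/(8\sqrt kB^d)$, which is inverse polynomial. The features $\mathcal T\Phi_{\ba}$ then meet the hypotheses of Lemma \ref{fit} for $\nu=P$, with $V=\mathrm{poly}(Z/\zeta)$.

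To evaluate these features, apply $\mathcal T_i$ entrywise to $W_i$ and multiply its mean-zero part by a formal variable. Expand the matrix product as a polynomial in that variable, and sum the coefficients up to degree $d$. Lemmas \ref{fit} and \ref{mom} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{separated}}
\begin{proof}
Let $\Delta$ be the least distance between centers. Since $\Delta\ge4R$, the output of Algorithm \ref{algo} can be labeled $\ba_1,\dots,\ba_k$ with $\|\ba_j-\bth_j\|\le R$. Then $\|\ba_j-\ba_l\|\ge\Delta/2$.

\emph{Three labels.} Assign the features independently and uniformly to groups $G_1,G_2,G_3$. Each feature contributes at most $2$ to a squared distance. By the Chernoff bound, a given group carries less than one sixth of $\|\ba_j-\ba_l\|^2$ with probability at most $\exp(-\|\ba_j-\ba_l\|^2/48)$. So with probability at least $\frac12$, this happens for no group and no pair. The property can be checked, and we repeat up to $\lceil\log_2(8/\delta)\rceil$ times.

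Let $A_r$ be the index of the $\ba_j$ nearest to $(g(X_i))_i$ on the coordinates in $G_r$. Fix $j\ne l$, and let $v$ be $\ba_l-\ba_j$ restricted to $G_r$. Then $\|v\|^2\ge\Delta^2/24\ge16R^2$. The event $A_r=l$ implies
\[
\sum_{i\in G_r}\langle g(X_i)-a_{ji},v_i\rangle\ge\|v\|^2/2 .
\]
Under $P_j$ the sum has mean at most $R\|v\|\le\|v\|^2/4$, and its $i$th term has range at most $\sqrt2\|v_i\|$. Hoeffding's inequality gives $P_j(A_r=l)\le e^{-\|v\|^2/16}$. For large $C$, the column-stochastic matrices $K_r=(P_j(A_r=l))_{l,j}$ therefore satisfy $\|K_r-I\|\le0.01$.

\emph{Inverting the confusion matrix.} The three labels are independent given the component. Let $W=\mathrm{diag}(w)$, and let $D_l$ be the diagonal matrix formed from row $l$ of $K_3$. Then
\[
B:=\E\,e_{A_1}e_{A_2}^\top=K_1WK_2^\top,\qquad B_l:=\E\,e_{A_1}e_{A_2}^\top\one\{A_3=l\}=K_1D_lWK_2^\top .
\]
Thus $B_lB^{-1}=K_1D_lK_1^{-1}$ has one eigenvalue in $[0.99,1]$ and the rest in $[0,0.01]$. Its spectral projector for the disc $|z-1|<\frac12$ is $\Pi_l=K_1e_le_l^\top K_1^{-1}$. Since $\one^\top K_1=\one^\top$, row $l$ of $K_1^{-1}$ equals $\one^\top\Pi_l$. For $i\notin G_1$, conditional independence gives
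\begin{equation}\label{debias}
w_l=\one^\top\Pi_l\,\E e_{A_1},\qquad w_l\,F_{li}u=\one^\top\Pi_l\,\E[e_{A_1}u(X_i)] .
\end{equation}
For $i\in G_1$, exchange the roles of the first two groups.

\emph{Perturbation.} Lemma \ref{mom}, applied to the whole procedure, gives all these expectations entrywise to within $\tau=5\sqrt{L/n}$. This is smaller than any required fixed power of $\alpha/2$. We have $\|B^{-1}\|\le2/\alpha$ and $\|B_l\|\le1$, so the error in $B_lB^{-1}$ is $O(k\tau/\alpha^2)$.

On the circle $|z-1|=\frac12$, the resolvent of $B_lB^{-1}$ has norm at most $3$. By the resolvent identity and the contour formula for $\Pi_l$, the error in $\Pi_l$ is also $O(k\tau/\alpha^2)$. Both expressions in \eqref{debias} then have error $O(k^{3/2}\tau/\alpha^2)$. Taking their ratio, with $w_l\ge\alpha$, $|F_{li}u|\le1$ and $k\le1/\alpha$, gives error $O(\alpha^{-5}\tau)$. The labels do not depend on $u$, which proves the last claim.
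\end{proof}

\subsection{Proof of Corollary \ref{bregman}}
\begin{proof}
On the parameter interval, $\kappa''$ is bounded above and away from zero. So $d_\phi$ is comparable to the squared distance between means, and to the squared distance between centers. Apply Theorem \ref{separated} with $u$ a multiple of $x$, and clip the estimated means to their range. This gives the first bound. The excess error of the plug-in classifier is at most $\sum_j\|\widehat w_j\widehat P_j-w_jP_j\|_1$, and Pinsker's inequality gives the second.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
Write $F_0=\sum_{r=1}^q\lambda_rF_r$, where $F_0,\dots,F_q\in\F$ are distinct and $\lambda_*=\min_r\lambda_r>0$. Let $\gamma>0$ be the least value of $\mathsf H^2$ between two of these laws, and let $\beta=1-\sum_r\lambda_r^2>0$. Put $\ell=\lceil A'\log k\rceil$ and $d=\lceil c'\log k\rceil$. We take $A'$ large, then $c'$ small, and then $k$ large.

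\emph{A separated mixture with trivial low-order marginals.} Draw $z_1,\dots,z_k$ independently from $\lambda^{\otimes\ell}$. By Hoeffding's inequality, all pairs differ in at least $\beta\ell/2$ places, except with probability $k^2e^{-\beta^2\ell/2}\le\frac14$.

Take an orthonormal basis of $L^2(\lambda)$ that contains the constant function. Let $\psi$ list the product basis functions with fewer than $d$ non-constant factors, with $\psi_1=1$. Then
\[
B:=\sup\|\psi\|^2\le\big(e\ell q/(d\lambda_*)\big)^d\le k^{1/4}.
\]
The matrix $G=k^{-1}\sum_j\psi(z_j)\psi(z_j)^\top$ satisfies $\E\|G-I\|_F^2\le B^2/k$. So $\|G-I\|\le2B/\sqrt k$ with probability at least $\frac34$. Fix strings with both properties, and set $w_j=k^{-1}\psi(z_j)^\top G^{-1}e_1$. Then
\[
\sum_jw_j\psi(z_j)=e_1,\qquad|kw_j-1|\le4B^{3/2}/\sqrt k\le\tfrac12 .
\]
Thus $w$ is a probability vector with entries at least $1/(2k)$. Under it, any fewer than $d$ symbols of $z_j$ are independent with law $\lambda$.

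\emph{Hiding the mixture.} Choose a prime $r\in[p/(2\ell),p/\ell]$. Then $r\ge\max(\ell,\sqrt p)$. Identify $\ell r$ of the features with $[\ell]\times\mathbb F_r$. For each polynomial $f$ of degree less than $d$ over $\mathbb F_r$, define a mixture $P^f$ with weights $w$. Its $j$th component has law $F_{z_j(i)}$ at feature $(i,f(i))$ for $i\le\ell$, and law $F_0$ at all other features. The components have pairwise $d_{\mathsf H}^2\ge\gamma\beta\ell/2\ge A\log k$.

Let $P^0=F_0^{\otimes p}$ and $\Lambda_f=dP^f/dP^0$, so that $0\le\Lambda_f\le\lambda_*^{-\ell}$. The graphs of distinct polynomials $f,f'$ share fewer than $d$ features. Hence, under $P^0$, the conditional mean of $\Lambda_f$ given the features on the graph of $f'$ is $1$. The functions $\Lambda_f-1$ are therefore orthogonal in $L^2(P^0)$, with squared norms at most $\lambda_*^{-\ell}$. By Bessel's inequality, any query $u$ has $|P^fu-P^0u|>\tau$ for at most $\lambda_*^{-\ell}\tau^{-2}$ polynomials $f$.

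\emph{An output is correct for at most one $f$.} For task (i), components of distinct $P^f$ and $P^{f'}$ have $d_{\mathsf H}^2\ge2\gamma(\ell-d)>4A\log k$, and $d_{\mathsf H}$ is a metric. For task (ii), since $\chi^2\ge\mathsf H^2$, we have $P^0\Lambda_f^2\ge(2k)^{-2}(1+\gamma)^\ell\ge2$. Orthogonality then gives
\[
\|P^f-P^{f'}\|_1\ge\lambda_*^\ell\,P^0(\Lambda_f-\Lambda_{f'})^2\ge2\lambda_*^\ell>2k^{-C}.
\]

Let the oracle answer $P^0u$ whenever that answer is valid, and fix the random bits of an algorithm making $N$ queries. For all but $N\lambda_*^{-\ell}\tau^{-2}$ polynomials, its run coincides with its run on $P^0$. Averaged over the $r^d$ polynomials, its success probability is at most
\[
\big(1+N\lambda_*^{-\ell}\tau^{-2}\big)\,p^{-d/2}.
\]
Since $\lambda_*^{-\ell}=k^{O(1)}$ and $p\ge k$, this is below $2/3$ whenever $N,\tau^{-1}\le p^{c\log k}$ with $c=c'/8$.
\end{proof}

\subsection{Proof of Corollary \ref{dichotomy}}
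\begin{proof}
For the families of Lemma \ref{examples}(a) and (b), $\mathsf H^2(F,F')\asymp\|Fg-F'g\|^2$. In (a) this follows from finiteness and injectivity. In (b) it follows from the bounds on $\kappa''$ and the identity $1-\mathsf H^2=\exp\big(\kappa(\frac{\eta+\eta'}2)-\frac{\kappa(\eta)+\kappa(\eta')}2\big)$.

Run the query procedure of Theorem \ref{separated} for the coordinates of $g$, with a small inverse polynomial tolerance, and round the estimates to $\F$. This proves tractability. Conversely, in an exponential family with two support points, an interior member is a mixture of the two endpoint members. So Theorem \ref{lower}(i), with $p=k$, covers all remaining cases of (a) and (b).

For (c), the proof of Lemma \ref{examples}(a) works with $g(x)=e_x$. The claim then follows from Theorems \ref{density} and \ref{lower}(ii).
\end{proof}

\end{document}
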